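\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\begin{document}
\sloppy

\title{Parallel Trends and Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences is often applied to decision-makers who choose treatment while learning from their own outcomes. For two periods and a binary outcome, Marx, Tamer and Tang showed that parallel trends essentially forbids acting on what is learned about untreated outcomes. We prove such a characterization for real-valued outcomes and any finite horizon, with forward-looking agents, learning on both arms, and random, history-dependent costs. Under four conditions, none of which can be dropped, parallel trends holds if and only if treatment ignores all news in untreated outcomes, except initial news that is fully permanent. A second characterization covers stationary Gaussian outcomes with arbitrary serial correlation. We also bound the value of learning by a weighted sum of violations of parallel trends, and the bound is attained at every horizon.
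\end{abstract}

\newpage
\section{Introduction}

A difference-in-differences ({\it DiD}) analysis compares groups defined by their treatment paths. It assumes that, without treatment, their mean outcomes would have moved in parallel. In observational data the paths are chosen. A worker decides when to retrain, or a firm when to abandon a product, partly on the basis of how the status quo has performed. Whether such behavior is compatible with parallel trends is therefore a basic question about the method.

The central answer of \citet{MTT} is their Example 4. Take two periods, a binary outcome, and no treatment in the first period. Then parallel trends holds if and only if nobody's decision depends on what was learned about the untreated outcome, unless that outcome is constant over time. Their Example 3 shows that learning about the treated outcome is harmless. For real-valued outcomes in a two-period stopping problem, they reduce parallel trends to an integral equation and argue that it fails generically.

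The characterization in their Example 4 concerns a single, final decision, which is monotone in a single signal. Everyone who responds to the signal thus pushes the DiD comparison in the same direction. This is no longer so in a longer panel. Good news about the status quo can lead one individual to postpone a treatment and another to get it over with. A signal may also matter because it changes the value of keeping options open. Since parallel trends restricts only population averages, such responses could cancel, and we give an example in which they do.

In this paper, we show that optimality rules out cancellation in a large class of models. Theorem \ref{thm:main} allows any finite horizon, real-valued outcomes, nonparametric and heterogeneous beliefs, treatment in the initial period, exit and re-entry, experimentation on both arms, and random costs that depend on the entire treatment history. It proves that parallel trends is equivalent to the absence of any response to untreated outcomes, with one explicit exception. It also proves that parallel trends is equivalent to one moment inequality per period. Example 4 of \citet{MTT} is a special case. Theorem \ref{thm:linear} gives the behavioral characterization for serially correlated shocks when the final forecast is linear. Proposition \ref{prop:beta} determines exactly which sets of discount factors preserve the characterization at all horizons.

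We then consider what can be said when parallel trends fails. Theorem \ref{thm:value} bounds the welfare gain from learning about untreated outcomes by a weighted sum of violations of parallel trends. Hence trends can be nearly parallel only if this learning is nearly worthless. In staggered designs with a bandit structure, Proposition \ref{prop:sign} shows that DiD with not-yet-treated controls bounds every group-time effect from above.

Two other papers are closest to ours. \citet[Theorem 3.1]{GSW} show that parallel trends holds for \emph{every} selection rule based on given information if and only if the untreated trend is mean independent of that information. They also treat multiple periods. When the information includes past outcomes, theirs is a martingale condition. If it fails, as it does under noisy learning, some rule violates parallel trends, but the rule that agents actually use need not. Our results concern that one rule. \citet{MTT26} show that forward-looking learning violates parallel trends in general, and they give a sharp characterization under Gaussian learning. Their framework lets past treatment affect untreated outcomes and is not a special case of ours. In turn, Theorem \ref{thm:main} needs no parametric family. We are not aware of an earlier characterization for nonparametric learning at a general horizon, or of a counterpart to Theorem \ref{thm:value}.

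More broadly, the bias caused by selection on transitory shocks has been studied since \citet{A78} and \citet{AC85}; see \citet{CF15} and \citet{B25}. Recent alternatives to parallel trends include \citet{T26}, \citet{WX26} and \citet{Z26}. In the bandit literature, \citet{NTTZ} and \citet{SRR} sign the bias of sample means under rules that are assumed to be monotone, and Proposition \ref{prop:sign} uses the same kind of covariance argument. Our three theorems assume no monotonicity of the policy. They rest instead on adding two incentive constraints, a device familiar from static and dynamic mechanism design \citep{M81,PST}. The new step in Theorem \ref{thm:main} is a backward induction in which parallel trends itself eliminates the option values that would otherwise obstruct monotonicity.

Section \ref{sec:model} presents the model. Section \ref{sec:setup} introduces the conditions on learning and gives the example of cancellation. Section \ref{sec:main} contains the characterizations, Section \ref{sec:bounds} the bounds, and Section \ref{sec:conclusion} a conclusion. Proofs are in Appendix \ref{apx:proofs}.

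\section{Model}
\label{sec:model}

Periods are indexed by $t=0,\dots,T$, where $T\geq 1$. An individual drawn from the population has integrable potential outcomes $Y_t(0),Y_t(1)\in\mathbb R$. The researcher sees the treatment path $D=(D_0,\dots,D_T)\in\{0,1\}^{T+1}$ and the outcomes $Y_t=Y_t(D_t)$. We write $D^t=(D_0,\dots,D_t)$, with $D^{-1}$ empty.

\bigskip
\noindent\textbf{Parallel Trends (PT).} \textit{For each $t=1,\dots,T$, the mean
\[
E[Y_t(0)-Y_{t-1}(0)\mid D=d]
\]
is the same for all paths $d$ that have positive probability.}
\bigskip

For $T=1$ this is the condition in \citet{MTT}. For general $T$ it corresponds to strong exogeneity in \citet{CD}.

A \emph{history at date $t$} is a vector $h=(d_0,\dots,d_{t-1})$. Let $J(h)=\{s<t:d_s=0\}$ be its set of untreated dates. After $h$, the individual's information is
\[
\mathcal I(h)=\sigma\bigl(U,\ Z(h),\ (Y_s(0))_{s\in J(h)}\bigr).
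\]
Here $U$ is her initial information, including her prior and any fixed effect that she knows. The variable $Z(h)$ records everything else seen along $h$: treated outcomes, cost shocks and other signals. She forgets nothing, so $Z(h)$ determines $Z(h')$ for each initial segment $h'$ of $h$. Her utility in period $t$ is
\[
V_t(d^t)=Y_t(d_t)-K_t(d^t),
\]
where the costs $K_t(d^t)$ are integrable and need not be known in advance. Let $Z$ collect all the $Z(h)$, all treated outcomes and all costs.\footnote{All variables take values in standard Borel spaces, so regular conditional distributions exist. The proofs are unchanged if treated outcomes also depend on earlier treatments.}

\bigskip
\noindent\textbf{Optimal Choice (OC).} \textit{The discount factor $\beta\in(0,1)$ and the nonempty sets of available actions $\mathcal A(h)\subseteq\{0,1\}$ are functions of $U$. Set $W(d^T)=0$ and, for a history $h$ at date $t\leq T$,
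\begin{equation}\label{eq:bellman}
v(h,a)=E[V_t(h,a)+\beta W(h,a)\mid\mathcal I(h)],\qquad W(h)=\max_{a\in\mathcal A(h)}v(h,a).
\end{equation}
The treatment $D_t$ is the largest maximizer at $h=D^{t-1}$.}
\bigskip

This extends the dynamic utility maximization model of \citet{MTT}, who also break ties in favor of treatment. A \emph{pre-treatment period} means that only action $0$ is available at date $0$. Treatment is \emph{irreversible} for an individual if $\mathcal A(h)=\{1\}$ whenever $h$ contains a $1$. As in their learning examples, one arm is uninformative about the other.

\begin{assumption}[Independent Arms]\label{as:ind}
Conditional on $U$, the vector $(Y_0(0),\dots,Y_T(0))$ is independent of $Z$.
\end{assumption}

The arms may be arbitrarily dependent through $U$. Learning about treated outcomes and costs is unrestricted.

\section{Setup and a Cautionary Example}
\label{sec:setup}

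Parallel trends can fail simply because individuals know their own trends in advance. To isolate learning, \citet{MTT} take the trend to be mean independent of initial information. We impose their condition at each date.

\begin{assumption}[No Foreseeable Individual Trends]\label{as:trend}
There are constants $\tau_1,\dots,\tau_T$ such that, for $t=0,\dots,T-1$,
\[
E[Y_{t+1}(0)-Y_t(0)\mid U,Y_0(0),\dots,Y_{t-1}(0)]=\tau_{t+1}.
\]
\end{assumption}

The conditioning set excludes $Y_t(0)$, so this is weaker than a martingale condition. For instance, it permits the sum of an unknown fixed effect, a random walk and independent noise.

Define the \emph{news} in the untreated outcome by
\[
X_t=Y_t(0)-E[Y_t(0)\mid U].
\]
Write $X=(X_0,\dots,X_T)$ and $X_J=(X_s)_{s\in J}$. Under Assumption \ref{as:trend}, $X_t-X_{t-1}=Y_t(0)-Y_{t-1}(0)-\tau_t$. Iterated expectations then give the following.

\begin{observation}\label{obs:basic}
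Under Assumption \ref{as:trend}, (PT) holds if and only if $E[X_t\mid D]$ does not vary with $t$. Moreover,
\begin{equation}\label{eq:flat}
E[X_s\mid U,X_J]=E[X_t\mid U,X_J]\quad\text{for } s\geq t \text{ and } J\subseteq\{0,\dots,t-1\}.
\end{equation}
\end{observation}

Consider someone who has seen $X_J$, with $J\subseteq\{0,\dots,t-1\}$, and now sees $X_t$. By \eqref{eq:flat}, her forecast of every later $X_s$ is
\[
M=M_{t,J}=E[X_{t+1}\mid U,X_J,X_t].
\]
Let $C$ be the event, determined by $U$, that $P(M_{0,\emptyset}=X_0\mid U)=1$. On $C$, the initial news is expected to be fully permanent. The next condition says that, otherwise, a draw which leaves an individual optimistic is on average followed by a decline.

\begin{assumption}[Reversion]\label{as:rev}
For each $t<T$, each $J\subseteq\{0,\dots,t-1\}$ and almost every value of $(U,X_J)$,
\begin{equation}\label{eq:rev}
E[(X_t-M)\one\{M\in B\}\mid U,X_J]>0
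\end{equation}
for all half-lines $B=(k,\infty)$ or $[k,\infty)$ such that $0<P(M\in B\mid U,X_J)<1$. For $t=0$, nothing is required on $C$.
\end{assumption}

This is a version of the ``reversion toward the mean'' of \citet{S91}, with selection on the forecast. It concerns the outcome process alone, and it is vacuous when there is nothing to learn. It holds in standard learning models.

\begin{observation}\label{obs:models}
In each of the following cases, Assumptions \ref{as:trend} and \ref{as:rev} hold and $X_0\one_C=0$ almost surely.
\begin{enumerate}
\item[(a)] \emph{Bandit.} $Y_t(0)=\delta_t+\xi_t$ for constants $\delta_t$. Given $U$ and a real parameter $\theta$, the $\xi_t$ are i.i.d. Their density $f(x\mid\theta,U)$, with respect to some measure, is positive on a set that does not depend on $\theta$. For $\theta>\theta'$, the ratio $f(x\mid\theta,U)/f(x\mid\theta',U)$ is nondecreasing in $x$. The prior of $\theta$ given $U$ is arbitrary.
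\item[(b)] \emph{Partial adjustment.} Assumption \ref{as:trend} holds. Given $(U,X_J)$, each forecast has the form $M=\phi(X_t)$, where $0\leq\phi(x)-\phi(x')<x-x'$ for $x>x'$.
\end{enumerate}
\end{observation}

Case (a) includes Bernoulli, Poisson, exponential and normal-location outcomes with any prior. Case (b) includes a Gaussian random walk observed with independent Gaussian noise, with variances that differ across individuals.

One might expect these three assumptions to deliver the two-period conclusion at every horizon. They do not.

\begin{example}[Offsetting Responses]\label{ex:offset}
Let $T=3$. Untreated outcomes are i.i.d.\ Bernoulli$(\theta)$ given $\theta$, and $\theta$ is uniform on $(0,1)$. Treated outcomes equal $1/2$ and costs are zero. The only available paths are $(0,0,1,1)$ and $(0,1,0,0)$. At date $1$, the expected gain from the first path over the second, discounted to date $0$, is
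\[
(\beta-\beta^2-\beta^3)\bigl(E[\theta\mid Y_0]-1/2\bigr).
\]
Let $\beta$ equal $1/2$ or $3/4$ with equal probability, independently of outcomes. The first factor is then $1/8$ or $-15/64$. One type takes the first path exactly when $Y_0=1$, and the other exactly when $Y_0=0$. Everyone strictly gains from learning. Yet $D$ is independent of the untreated outcomes, so (PT) holds.
\end{example}

The two types disagree about which path gives more exposure to the untreated outcome. Our last assumption prevents such disagreement from mattering.

\begin{assumption}[Discounting]\label{as:disc}
One of the following holds.
\begin{enumerate}
\item[(a)] The discount factor is the same for all individuals.
\item[(b)] For almost every individual, either treatment is irreversible or $\sum_{j=1}^{T-1}\beta^j<1$.
\end{enumerate}
\end{assumption}

Part (b) holds automatically in staggered designs and whenever $T\leq2$.

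\section{Parallel Trends under Optimal Learning}
\label{sec:main}

\subsection{A Characterization for Any Horizon}

Set $b=\beta$ under Assumption \ref{as:disc}(a), and $b=1/2$ otherwise. For $t<T$, define
\begin{equation}\label{eq:Delta}
\Delta_t=\sum_{s>t}b^s\,E[(1-D_t)(1-D_s)(X_t-X_s)].
\end{equation}
Each term measures the decline in outcomes, relative to the common trend, among those who are untreated at both $t$ and $s$.

\begin{theorem}\label{thm:main}
Suppose (OC) and Assumptions \ref{as:ind}--\ref{as:disc} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] Parallel trends (PT) holds.
\item[(ii)] $\Delta_t\leq0$ for $t=0,\dots,T-1$.
\item[(iii)] The path $D$ is almost surely a function of $(U,Z,X_0\one_C)$.
\end{enumerate}
\end{theorem}

In the models of Observation \ref{obs:models}, statement (iii) says that $D$ is a function of $(U,Z)$. Individuals may select on known fixed effects, react to cost shocks and experiment with treatment. But if a positive fraction ever acts on an untreated outcome, parallel trends fails. No configuration of priors and costs restores it.

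The idea of the proof is to find the last date $t$ whose untreated outcome affects anyone's path. Later choices ignore later untreated outcomes. The payoff of each continuation plan in use is therefore affine in the forecast $M$, with slope equal to the plan's discounted untreated time. By revealed preference, that time increases with $M$. Reversion then makes $\Delta_t$ strictly positive. Behavior at earlier dates need not be monotone and never has to be computed.

Statement (ii) has a practical use. Whenever $D_t=D_s=0$,
\begin{equation}\label{eq:observed}
X_t-X_s=Y_t-Y_s+\tau_{t+1}+\dots+\tau_s .
\end{equation}
Suppose $b$ and the common trends are known. The trends might come from mean stationarity, or from a group known at the outset to be ineligible. Then (ii) involves only observed outcomes. Within the model, these $T$ inequalities verify all of (PT), including its restrictions on counterfactual outcomes.

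To recover Example 4 of \citet{MTT}, take $T=1$, binary outcomes, known costs and a pre-treatment period. They assume $E[Y_1(1)\mid U,Y_0(0)]=E[Y_1(1)\mid U]$. Replacing the treated outcomes by their means given $U$ thus changes neither choices nor (PT), and it makes Assumption \ref{as:ind} hold. Assumption \ref{as:trend} is their trend condition, and Assumption \ref{as:disc}(b) is automatic. When $Y_0(0)$ is nondegenerate given $U$, their signal condition puts the slope of $M$ in $[0,1]$. A slope below one gives \eqref{eq:rev}, as in Observation \ref{obs:models}(b). A slope of one is the event $C$; it means that $Y_1(0)=Y_0(0)$, which forces $\tau_1=0$. Statement (iii) is therefore their conclusion.

Their optimal stopping problem also satisfies Assumptions \ref{as:ind}, \ref{as:trend} and \ref{as:disc}. Under reversion, Theorem \ref{thm:main} replaces generic failure in that problem by an exact behavioral criterion, at any horizon.

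\subsection{Serially Correlated Shocks}

Assumption \ref{as:trend} excludes shocks that decay gradually, since their decay can be foreseen. The next result allows them. It dispenses with Assumption \ref{as:rev} and weakens Assumption \ref{as:trend} to
\begin{equation}\label{eq:weak}
E[Y_t(0)-Y_{t-1}(0)\mid U]=\tau_t\quad\text{for }t=1,\dots,T.
\end{equation}

\begin{theorem}\label{thm:linear}
Suppose (OC), Assumptions \ref{as:ind} and \ref{as:disc}(a), and \eqref{eq:weak} hold.
\begin{enumerate}
\item[(a)] Let $E[X_T\mid U,X_0,\dots,X_{T-1}]=\sum_{s<T}c_sX_s$ for constants with $\sum_{s<T}c_s\neq1$. Then (PT) holds if and only if $D$ is almost surely a function of $(U,Z)$.
\item[(b)] Let there be a pre-treatment period, and let $E[X_s\mid U,X_0]=X_0$ for all $s$. Then (PT) holds if and only if $D$ is almost surely a function of $(U,Z,X_0)$.
\end{enumerate}
\end{theorem}

Part (a) applies whenever $X$ given $U$ is stationary Gaussian, with a nonsingular covariance matrix common to all individuals.\footnote{The Durbin--Levinson recursion \citep[Section 5.2]{BD} for the prediction coefficients is $\varphi_{kj}=\varphi_{k-1,j}-\varphi_{kk}\varphi_{k-1,k-j}$, with $|\varphi_{kk}|<1$. Summing over $j$ gives $1-\sum_sc_s=\prod_{k=1}^T(1-\varphi_{kk})>0$.} An example is an unknown Gaussian fixed effect plus stationary Gaussian ARMA shocks, with autocorrelations of either sign. Part (b) applies to martingales. With a martingale, responding to the first outcome preserves (PT), but optimally responding to any later news does not.

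\subsection{Discussion: The Role of the Assumptions}

Example \ref{ex:offset} does not depend on a large gap in patience. Above one half, any gap suffices if the panel is long enough.

\begin{proposition}\label{prop:beta}
Let $\mathcal B\subseteq(0,1)$ be nonempty. Consider all models, of any horizon, that satisfy (OC) and Assumptions \ref{as:ind}--\ref{as:rev} and have discount factors in $\mathcal B$. Statements (i) and (iii) of Theorem \ref{thm:main} are equivalent in all these models if and only if $\mathcal B$ is a single point or $\mathcal B\subseteq(0,1/2]$.
\end{proposition}

Nor can any of the other assumptions be deleted. Each example below has $T=1$, a pre-treatment period, zero costs and $X_0\one_C=0$. Each violates just one assumption, and in each (PT) holds although treatment responds to $Y_0$.

\begin{example}[Correlated Arms]
Let untreated outcomes be as in Example \ref{ex:offset}. Half the population has $Y_1(1)=1/2$ and takes treatment when $Y_0=0$. The other half has $Y_1(1)=2Y_1(0)-1/2$ and takes treatment when $Y_0=1$. Then $D$ is independent of the untreated outcomes.
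\end{example}

\begin{example}[Foreseeable Trends]
Keep the first half of the preceding population. Its treated and untreated members are equally numerous, with mean untreated trends $1/3$ and $-1/3$. Replace the second half by two equal groups with deterministic outcomes. One must be treated and has untreated trend $-1/3$. The other is ineligible and has trend $1/3$. Both treatment groups then have mean untreated trend zero.
\end{example}

\begin{example}[No Reversion]
Given an unknown state, untreated outcomes are i.i.d.\ on $\{0,1,2\}$. The probabilities are $(0.1,0.7,0.2)$ in the good state, which has prior probability $0.3$, and $(0.6,0.1,0.3)$ in the bad state. After $Y_0=0,1,2$, the forecasts of $Y_1(0)$ are $109/150$, $1$ and $71/90$. If $Y_1(1)=0.9$, an individual stays untreated exactly when $Y_0=1$. The mean untreated trend is zero in this group and in the population, hence also among the treated.
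\end{example}

The last example shows that the binary result needs a further condition as soon as a third outcome value is allowed, even with conditionally i.i.d.\ draws and identical individuals.

\section{Bounds without Parallel Trends}
\label{sec:bounds}

\subsection{The Value of Learning}

Theorem \ref{thm:main} leaves open whether very valuable learning could produce only a slight violation of parallel trends. Call a policy \emph{blind} if it chooses among the available actions using only $U$, $Z(h)$ and independent randomization. The value of learning from untreated outcomes is
\[
\mathcal V=E\Bigl[\sum_{t=0}^T\beta^tV_t(D^t)\Bigr]-\sup_{\tilde D\text{ blind}}E\Bigl[\sum_{t=0}^T\beta^tV_t(\tilde D^t)\Bigr].
\]
To bound it, we use a quantitative form of partial adjustment.

\begin{assumption}[Bounded Updating]\label{as:slope}
For each history $h$ at a date $t<T$, there are constants $0<\lo(h)\leq\hi(h)<1$ with the following property. Given $(U,X_{J(h)})$, we have $M_{t,J(h)}=\phi(X_t)$, where
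\[
\lo(h)(x-x')\leq\phi(x)-\phi(x')\leq\hi(h)(x-x')\quad\text{for }x>x'.
\]
\end{assumption}

Let $h_j$ denote the initial segment of $h$ that is a history at date $j$, and define
\begin{equation}\label{eq:weights}
\omega(h)=\prod_{j\in J(h)}\frac{\hi(h_j)}{\lo(h_j)\,(1-\hi(h_j))},\qquad
w(h)=\frac{\hi(h)}{1-\hi(h)}\,\omega(h).
\end{equation}

\begin{theorem}\label{thm:value}
Suppose (OC) and Assumptions \ref{as:ind}, \ref{as:trend}, \ref{as:disc}(a) and \ref{as:slope} hold. Then
\begin{equation}\label{eq:value}
\mathcal V\ \leq\sum_{0\leq t<s\leq T}\beta^s\,E\bigl[w(D^{t-1})(1-D_t)(1-D_s)(X_t-X_s)\bigr].
\end{equation}
Equality holds, for every horizon and all action sets, if $\lo=\hi$, costs are zero and $Y_t(1)=E[Y_t(0)\mid U]$ for all $t$.
\end{theorem}

Every term on the right vanishes under (PT). By \eqref{eq:observed}, the bound can be computed from observed outcomes, the common trends, $\beta$ and the slope bounds. It requires no knowledge of costs, treated outcomes or treatment effects.

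The weights are simple under conjugate updating \citep{DY}. If every prior carries the weight of $\kappa>0$ observations, then $\lo(h)=\hi(h)=1/(\kappa+|J(h)|+1)$. The product in \eqref{eq:weights} telescopes to give $w(h)=1/\kappa$, so
\[
\mathcal V\leq\frac1\kappa\sum_{t=0}^{T-1}\Delta_t .
\]
The constant does not grow with the horizon and cannot be reduced.

The theorem can also be read as a lower bound on bias. Let $T=1$, with a pre-treatment period and $p=P(D_1=1)\in(0,1)$. The DiD estimand exceeds the average effect on the treated by $E[(1-D_1)(X_0-X_1)]/(p(1-p))$. Hence
\[
\mathrm{DiD}-\mathrm{ATT}\ \geq\ \frac{1-\hi}{\hi}\cdot\frac{\mathcal V}{\beta\,p(1-p)} .
\]

\subsection{Staggered Adoption}

Suppose treatment is irreversible for everyone. Let $G$ be the adoption date, with $G=\infty$ for those who never adopt. For $1\leq g\leq t\leq T$ with $P(G=g)>0$ and $P(G>t)>0$, consider the group-time effect and the not-yet-treated estimand of \citet{CS}:
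\begin{align*}
\mathrm{ATT}(g,t)&=E[Y_t(1)-Y_t(0)\mid G=g],\\
\mathrm{DiD}(g,t)&=E[Y_t-Y_{g-1}\mid G=g]-E[Y_t-Y_{g-1}\mid G>t].
\end{align*}

\begin{proposition}\label{prop:sign}
Suppose (OC) and Assumption \ref{as:ind} hold, treatment is irreversible, and untreated outcomes follow the bandit model of Observation \ref{obs:models}(a). Then $\mathrm{ATT}(g,t)\leq\mathrm{DiD}(g,t)$ for all such $(g,t)$. Moreover, (PT) holds if and only if equality holds for all such pairs with $t=g$.
\end{proposition}

\citet{MTT} obtain a two-period upper bound by assuming monotone selection on trends (their Assumption 5b). Here that inequality follows from optimal behavior, for every cohort and horizon. The second claim shows that, in this model, assuming parallel trends only in the period of adoption is no weaker than assuming all of (PT).

\section{Conclusion}
\label{sec:conclusion}

The conflict between parallel trends and learning about untreated outcomes extends well beyond binary outcomes and one-time decisions. Under our conditions it is exact at every horizon, and with bounded updating the violation is at least proportional to the gain from learning. A researcher who invokes parallel trends in such a setting is asserting that experience with the status quo does not guide behavior.

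Our results do not cover private signals about untreated outcomes that arrive after date $0$, or effects of past treatment on untreated outcomes. Gradually decaying shocks are covered only when the final forecast is linear with common coefficients. We have not characterized parallel trends in these remaining cases.

\newpage
\appendix
\section{Proofs}
\label{apx:proofs}

Fix versions of the conditional expectations in \eqref{eq:bellman}. The choice at $h$ is then a measurable function of $(U,Z(h),X_{J(h)})$, and $D=\pi(U,Z,X)$ for a measurable map $\pi$. If $h$ is a history at date $t$, then $\{D^t=(h,a)\}\in\mathcal I(h)$. By Assumption \ref{as:ind}, adding $Z$ to the conditioning variables does not change the distribution of $X$ given $(U,X_J)$, for any $J$. We use this repeatedly.

The three theorems rest on one construction. Given a set of dates $J$, draw $X'$ from the distribution of $X$ given $(U,X_J)$, conditionally independently of $(X,Z)$. Thus $X'_J=X_J$. The \emph{$J$-twin} has the same $U$ and $Z$, has news $X'$, and chooses $D'=\pi(U,Z,X')$. Primes denote the twin's variables. The joint distribution is unchanged when $X$ and $X'$ are swapped. Since $D$ and $D'$ are i.i.d.\ given $(U,Z,X_J)$, we have the following fact:
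\begin{equation}\label{eq:twinfact}
\begin{gathered}
\text{if $D=D'$ a.s.\ on an event $A\in\sigma(U,Z,X_J)$,}\\
\text{then on $A$, $D$ is a.s.\ a function of $(U,Z,X_J)$.}
\end{gathered}
\end{equation}
Define
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{s=0}^T\beta^s(D'_s-D_s)(X_s-X'_s)
=\sum_{s=0}^T\beta^s\bigl[(1-D_s)(X_s-X'_s)+(1-D'_s)(X'_s-X_s)\bigr].
\end{equation}

\begin{lemma}\label{lem:twin}
Suppose (OC) and Assumption \ref{as:ind} hold. Let $h$ be a history at date $r\leq T$, let $J\subseteq J(h)$, and form the $J$-twin. Let $F\in\sigma(\mathcal I(h),X'_{J(h)})$ satisfy $F\subseteq\{D^{r-1}=D'^{\,r-1}=h\}$. Then $E[\one_F\Gamma]\geq0$. If equality holds, then $D=D'$ a.s.\ on $F$.
\end{lemma}

\begin{proof}
We compute the individual's loss from copying the twin on $F$. Let $\ell(\tilde h,a)=W(\tilde h)-v(\tilde h,a)$. This is nonnegative for available actions, and the two individuals have the same action sets.

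Let $\tilde h$ be a history at date $s\geq r$ that equals or extends $h$. The event $F\cap\{D'^{\,s}=(\tilde h,a)\}$ belongs to $\sigma(\mathcal I(\tilde h),X')$. Also, $\mathcal I(\tilde h)$ contains $(U,X_J)$, given which $X'$ is independent of $(X,Z)$. Adding $X'$ to the conditioning set in \eqref{eq:bellman} therefore leaves $v(\tilde h,a)$ unchanged. Summing over $(\tilde h,a)$ gives
\[
E\bigl[\one_F\beta^s\{V_s(D'^{\,s})+\beta W(D'^{\,s})\}\bigr]
=E\bigl[\one_F\beta^s\{W(D'^{\,s-1})-\ell(D'^{\,s})\}\bigr].
\]
The same identity holds with $D$ in place of $D'$, and $\ell(D^s)=0$. Sum each identity over $s=r,\dots,T$. In both sums the $W$ terms telescope to $E[\one_F\beta^rW(h)]$. Subtracting,
\[
E\Bigl[\one_F\sum_{s\geq r}\beta^s\{V_s(D^s)-V_s(D'^{\,s})\}\Bigr]
=E\Bigl[\one_F\sum_{s\geq r}\beta^s\ell(D'^{\,s})\Bigr].
\]
The conditions on $F$ are symmetric, so this also holds with the two individuals interchanged. Add the two equations and use $V_s(d^s)-V'_s(d^s)=(1-d_s)(X_s-X'_s)$. The result is
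\[
E[\one_F\Gamma]=E\Bigl[\one_F\sum_{s\geq r}\beta^s\{\ell(D'^{\,s})+\ell'(D^s)\}\Bigr]\geq0 .
\]
Suppose the paths first differ at $s$. Both actions are then available at the common history. Because ties go to treatment, whoever chose $0$ strictly prefers it to $1$. So $\ell(D'^{\,s})+\ell'(D^s)>0$, and equality requires $P(F\cap\{D\neq D'\})=0$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:models}]
(a) Assumption \ref{as:trend} holds because the $\xi_t$ are conditionally i.i.d. Under a monotone likelihood ratio, the posterior of $\theta$ is stochastically nondecreasing in each observation, and the law of $\xi_t$ is stochastically nondecreasing in $\theta$ \citep{Mil81}. The predictive law of a new draw is therefore stochastically nondecreasing in each past draw.

Fix $(U,X_J)$. Then $M$ is nondecreasing in $\xi_t$, so $\{M\in B\}=\{\xi_t\in S\}$ for an upper set $S$. If this event has probability in $(0,1)$, the same is true given any $\theta$, because the densities are positive on a common set. Hence
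\[
E[(\xi_t-\xi_{t+1})\one\{\xi_t\in S\}\mid U,X_J,\theta]
=\operatorname{Cov}(\xi_t,\one\{\xi_t\in S\}\mid U,X_J,\theta)>0 .
\]
Integrating over $\theta$ gives \eqref{eq:rev}.

(b) Given $(U,X_J)$, the variable $X_t-M$ is strictly increasing in $X_t$, and it has mean zero by \eqref{eq:flat}. The indicator $\one\{M\in B\}$ is nondecreasing in $X_t$ and nondegenerate. Their covariance is positive, which is \eqref{eq:rev}.

In both cases we have proved \eqref{eq:rev} on $C$ as well. For $t=0$ its left side vanishes on $C$, so no half-line there has probability in $(0,1)$. Thus on $C$, the variable $X_0=M$ is degenerate given $U$ and equals its mean, zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(iii) implies (i).} We claim that $E[X_{t+1}-X_t\mid U,Z,X_0\one_C]=0$ for all $t<T$. By Assumption \ref{as:ind} we may drop $Z$. For $t\geq1$, and for $t=0$ off $C$, the claim follows from Assumption \ref{as:trend}. For $t=0$ on $C$, it is the definition of $C$. Iterated expectations and Observation \ref{obs:basic} give (PT).

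\emph{(i) implies (ii).} By Observation \ref{obs:basic}, every term in \eqref{eq:Delta} is zero.

\emph{(ii) implies (iii).} Consider the statement
\begin{quote}
$H_t$: for each history $h$ at date $t$, on the event $\{D^{t-1}=h\}$ the whole path $D$ is a.s.\ a function of $(U,Z,X_{J(h)})$.
\end{quote}
The statement $H_T$ is true by construction. Let $t<T$ and assume $H_{t+1}$. We prove $H_t$ if $t\geq1$, and (iii) if $t=0$.

Fix a history $h$ at date $t$. Put $J=J(h)$, $A=\{D^t=(h,0)\}$ and $M=M_{t,J}$, and form the $J$-twin. Since $X'_J=X_J$, we also have $A=\{D'^{\,t}=(h,0)\}$. Define
\[
Q=\sum_{s>t}b^s(1-D_s),\qquad q=E[\one_AQ\mid U,X_J,X_t],\qquad\mathcal H=\sigma(U,X_J,X_t,X'_t).
\]
Conditional independence gives $q-q'=E[\one_A(Q-Q')\mid\mathcal H]$. Thus
\[
\Lambda\equiv(q-q')(M-M')=E[\one_A(Q-Q')(M-M')\mid\mathcal H].
\]
By $H_{t+1}$, both $D$ and $D'$ are a.s.\ $\sigma(\mathcal H,Z)$-measurable on $A$. By \eqref{eq:flat}, $E[X_s-X'_s\mid\mathcal H,Z]=M-M'$ for $s>t$. So for every $F\subseteq A$ that belongs to $\sigma(\mathcal H,Z)$ up to a null set,
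\begin{equation}\label{eq:reduce}
E[\one_F\Gamma]=E\Bigl[\one_F(M-M')\sum_{s>t}\beta^s(D'_s-D_s)\Bigr].
\end{equation}

\medskip
\noindent\emph{Step 1: $\Lambda\geq0$ a.s., and $D=D'$ a.s.\ on $A\cap\{\Lambda=0\}$.}

Under Assumption \ref{as:disc}(a), take $F=A\cap F_0$ with $F_0\in\mathcal H$. Lemma \ref{lem:twin} applies at the history $(h,0)$, and \eqref{eq:reduce} gives $E[\one_F\Gamma]=E[\one_{F_0}\Lambda]$. Taking $F_0=\{\Lambda<0\}$ proves the first claim. Taking $F_0=\{\Lambda=0\}$ proves the second.

Otherwise Assumption \ref{as:disc}(b) holds and $b=1/2$. Let $\tilde h$ be a history at a date $r>t$ that equals or extends $(h,0)$, and take
\[
F=\{D^r=(\tilde h,0),\ D'^{\,r}=(\tilde h,1),\ M\leq M'\}.
\]
On $F$ we have $\sum_{s>t}\beta^s(D'_s-D_s)>0$. Indeed, the first nonzero term is $\beta^r$. If treatment is irreversible, all later terms are nonnegative. If not, they sum to at least $-\beta^r\sum_{j=1}^{T-r}\beta^j>-\beta^r$, since $r\geq1$. By \eqref{eq:reduce}, $E[\one_F\Gamma]\leq0$. Since $D\neq D'$ on $F$, Lemma \ref{lem:twin} at $\tilde h$ gives $P(F)=0$.

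The same holds with the two individuals interchanged. So a.s.\ on $A\cap\{D\neq D'\}$, the one who is untreated at the first disagreement has the strictly larger forecast. As $b=1/2$, she also has the strictly larger $Q$. Thus $\one_A(Q-Q')(M-M')$ is positive on $A\cap\{D\neq D'\}$ and zero elsewhere. Both claims follow by conditioning on $\mathcal H$.

\medskip
\noindent\emph{Step 2: upper level sets of $q$ are upper level sets of $M$.}

On $\{\Lambda=0\}\in\mathcal H$, Step 1 gives $q-q'=E[\one_A(Q-Q')\mid\mathcal H]=0$. Together with $\Lambda\geq0$, this shows that
\begin{equation}\label{eq:order}
q>q'\ \text{ implies }\ M>M'\quad\text{a.s.}
\end{equation}
Work conditionally on a value of $(U,X_J)$ outside a null set. The pairs $(q,M)$ and $(q',M')$ are then i.i.d.\ and satisfy \eqref{eq:order}. Suppose $0<P(q>c)<1$, and let $k$ be the essential supremum of $M$ on $\{q\leq c\}$. By \eqref{eq:order} and independence, $M\geq k$ a.s.\ on $\{q>c\}$. For the same reason, the events $\{q>c,M=k\}$ and $\{q\leq c,M=k\}$ cannot both have positive probability. Hence $\{q>c\}$ equals $\{M>k\}$ or $\{M\geq k\}$, up to a null set.

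\medskip
\noindent\emph{Step 3: $\Delta_t\leq0$ makes $q$ degenerate.}

By $H_{t+1}$ and \eqref{eq:flat}, the contribution of $h$ to $\Delta_t$ is
\[
\sum_{s>t}b^sE[\one_A(1-D_s)(X_t-X_s)]=E[\one_AQ(X_t-M)]=E[q(X_t-M)].
\]
Since $q$ is bounded and nonnegative,
\begin{equation}\label{eq:layer}
E[q(X_t-M)\mid U,X_J]=\int_0^\infty E[(X_t-M)\one\{q>c\}\mid U,X_J]\,dc .
\end{equation}
For $t=0$, this is zero on $C$. Leave that case aside. If $P(q>c\mid U,X_J)\in\{0,1\}$, the integrand is zero by \eqref{eq:flat}. Otherwise it is positive, by Step 2 and Assumption \ref{as:rev}. When $q$ is nondegenerate given $(U,X_J)$, the latter occurs on an interval of values of $c$, and \eqref{eq:layer} is strictly positive.

Every history thus makes a nonnegative contribution to $\Delta_t$. Since $\Delta_t\leq0$, all contributions are zero. Hence $q$ is degenerate given $(U,X_J)$, except possibly on $C$ when $t=0$.

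\medskip
\noindent\emph{Step 4: the induction.}

Let $t\geq1$. By Step 3, $q=q'$ and so $\Lambda=0$ a.s. By Step 1, $D=D'$ a.s.\ on $A$. By \eqref{eq:twinfact}, $D$ is a function of $(U,Z,X_J)$ on $A$. On $\{D^t=(h,1)\}$ the same conclusion is part of $H_{t+1}$, because $J(h,1)=J$. This proves $H_t$.

For $t=0$, the same argument shows that $D$ is a function of $(U,Z)$ off $C$. On $C$, it is a function of $(U,Z,X_0)$ by $H_1$. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Under \eqref{eq:weak}, (PT) still says that $E[X_t\mid D]$ does not vary with $t$. Sufficiency follows from $E[X_t\mid U,Z]=0$ in part (a), and from $E[X_t\mid U,Z,X_0]=X_0$ in part (b). For necessity, assume (PT).

(a) Let $\mu(d)$ be the common value of $E[X_t\one\{D=d\}]$, $t=0,\dots,T$. Since $D$ is a function of $(U,Z,X_0,\dots,X_{T-1})$,
\[
\mu(d)=E[X_T\one\{D=d\}]=\sum_{s<T}c_sE[X_s\one\{D=d\}]=\mu(d)\sum_{s<T}c_s .
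\]
Hence $\mu(d)=0$ for all $d$. The $\emptyset$-twin satisfies $E[X'_s\mid U,Z,X]=0$. By \eqref{eq:Gamma} and symmetry,
\[
E[\Gamma]=2\sum_s\beta^sE[(1-D_s)X_s]=0 .
\]
Apply Lemma \ref{lem:twin} at the empty history, with $F$ the whole sample space. It gives $D=D'$ a.s., and \eqref{eq:twinfact} gives the claim.

(b) The $\{0\}$-twin satisfies $E[X'_s\mid U,Z,X]=X_0$. So
\[
E[\Gamma]=2\sum_s\beta^sE[(1-D_s)(X_s-X_0)]=0 .
\]
Apply Lemma \ref{lem:twin} at the history $(0)$, and then \eqref{eq:twinfact}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
If $\mathcal B$ is a point or lies in $(0,1/2]$, then Assumption \ref{as:disc} holds and Theorem \ref{thm:main} applies.

Otherwise, choose $\beta_1<\beta_2$ in $\mathcal B$ with $\beta_2>1/2$, and choose $\gamma$ with $\max\{\beta_1,1/2\}<\gamma<\beta_2$. We expand $1$ greedily in powers of $\gamma$, as in \citet{R57}. Start with remainder $1$. At step $j=1,2,\dots$, subtract $\gamma^j$ if the remainder is at least $\gamma^j$. Since $\gamma>1/2$, induction shows that the remainder after step $j$ lies in $[0,\gamma^{j+1}/(1-\gamma)]$. The subtracted powers therefore sum to $1$. Keeping sufficiently many of their exponents gives a finite set $\mathcal S$ with
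\[
\sum_{j\in\mathcal S}\beta_1^j<1<\sum_{j\in\mathcal S}\beta_2^j .
\]
Let $T=1+\max\mathcal S$, with outcomes and costs as in Example \ref{ex:offset}. Let $\beta_1$ and $\beta_2$ be equally likely, independently of outcomes. Assumption \ref{as:ind} holds trivially, and Observation \ref{obs:models}(a) applies. Make two paths available. The first is untreated only at dates $0$ and $1$. The second is untreated only at date $0$ and at the dates $1+j$ with $j\in\mathcal S$. The choice is made at date $1$, and the expected gain from the first path is
\[
\beta\Bigl(1-\sum_{j\in\mathcal S}\beta^j\Bigr)\frac{2Y_0-1}{6}.
\]
The two types respond to $Y_0$ in opposite ways. So $D$ is independent of $X$ and (i) holds, while (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
For a history $h$ at date $t$, let $m(h)=E[X_t\mid U,X_{J(h)}]$. Define
\[
R_t=\sum_{s\geq t}\beta^s(1-D_s)\bigl(X_s-m(D^{t-1})\bigr),\qquad
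O_t=(1-D_t)\sum_{s>t}\beta^s(1-D_s)(X_t-X_s).
\]

\medskip
\noindent\emph{Step 1: $\mathcal V\leq E[R_0]$.}

Total utility from a path $d$ is $\sum_s\beta^s(1-d_s)X_s$ plus a function of $(U,Z,d)$. The path $D'$ of the $\emptyset$-twin is blind, because $X'$ can be simulated from $U$. It satisfies $E[(1-D'_s)X_s]=0$, and $(U,Z,D')$ has the same law as $(U,Z,D)$. Since $m(\emptyset)=0$, following $D'$ in place of $D$ lowers expected utility by exactly $E[R_0]$.

\medskip
\noindent\emph{Step 2: a one-period inequality.}

Fix a history $h$ at date $t<T$. Define $J$, $A$, $M$, $Q$, $q$, $\mathcal H$ and $\Lambda$ as in the proof of Theorem \ref{thm:main}, with $b=\beta$. We no longer assume $H_{t+1}$. Write $m,\lo,\hi$ for their values at $h$, and put
\[
\rho=E[\one_AR_{t+1}\mid U,X_J,X_t],\qquad r=E[\one_AR_t],\qquad r_+=E[\rho].
\]
On $A$,
\[
R_t=\beta^t(X_t-m)+Q(M-m)+R_{t+1},\qquad O_t=Q(X_t-M)-R_{t+1}.
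\]
Also $E[\one_A(X_t-m)]=0$, since $A\in\sigma(U,Z,X_J)$. Therefore
\begin{equation}\label{eq:ids}
r=E[q(M-m)]+r_+,\qquad E[\one_AO_t]+r=E[q(X_t-m)].
\end{equation}

We apply Lemma \ref{lem:twin} twice at the history $(h,0)$. On $A$, the terms of $\Gamma$ with $s\leq t$ vanish. First use the $(J\cup\{t\})$-twin, for which $E[X'_s\mid U,Z,X]=M$ when $s>t$. By \eqref{eq:Gamma}, $E[\one_A\Gamma\mid U,X_J,X_t]=2\rho$. Hence $\rho\geq0$.

From now on use the $J$-twin, for which $E[X'_s\mid U,Z,X,X'_t]=M'$ when $s>t$. Then
\[
E\Bigl[\one_A\sum_{s>t}\beta^s(1-D_s)(X_s-X'_s)\Bigm|\mathcal H\Bigr]=\rho+q(M-M').
\]
Adding the symmetric identity gives $E[\one_A\Gamma\mid\mathcal H]=\Lambda+\rho+\rho'$. Hence $\Lambda+\rho+\rho'\geq0$.

By Assumption \ref{as:slope}, $M-M'=\lambda(X_t-X'_t)$ for a random $\lambda\in[\lo,\hi]$. The two inequalities just proved give
\begin{equation}\label{eq:key}
(q-q')(X_t-X'_t)=\frac{\Lambda+\rho+\rho'}{\lambda}-\frac{\rho+\rho'}{\lambda}
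\ \geq\ \frac{\Lambda+\rho+\rho'}{\hi}-\frac{\rho+\rho'}{\lo}.
\end{equation}
Given $(U,X_J)$, the vectors $(q,X_t,M,\rho)$ and $(q',X'_t,M',\rho')$ are i.i.d., and both $X_t$ and $M$ have mean $m$. So the left side of \eqref{eq:key} has expectation $2E[q(X_t-m)]$, and $E[\Lambda]=2E[q(M-m)]$. By \eqref{eq:ids},
\[
E[\one_AO_t]+r\ \geq\ r/\hi-r_+/\lo .
\]
Multiply by $w(h)$. By \eqref{eq:weights}, $w(h)(1/\hi-1)=\omega(h)$ and $w(h)/\lo=\omega(h,0)$. Thus
\[
\omega(h)E[\one_AR_t]\leq w(h)E[\one_AO_t]+\omega(h,0)E[\one_AR_{t+1}].
\]

\medskip
\noindent\emph{Step 3: summation.}

On $\{D^t=(h,1)\}$ we have $O_t=0$, $\omega(h,1)=\omega(h)$ and, by \eqref{eq:flat}, $R_t=R_{t+1}$. Summing over histories gives
\[
E[\omega(D^{t-1})R_t]\leq E[w(D^{t-1})O_t]+E[\omega(D^t)R_{t+1}].
\]
We have $\omega(\emptyset)=1$. We also have $E[\omega(D^{T-1})R_T]=0$, since $\{D^T=(h,0)\}\in\sigma(U,Z,X_{J(h)})$ for each history $h$ at date $T$. Summing over $t<T$ yields $E[R_0]\leq\sum_{t<T}E[w(D^{t-1})O_t]$. With Step 1, this is \eqref{eq:value}.

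If $\lo=\hi$, then \eqref{eq:key} and all inequalities derived from it are equalities. If costs are zero and $Y_t(1)=E[Y_t(0)\mid U]$, all blind policies have the same expected utility, so Step 1 is an equality as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
The claims depend only on the law of $(U,Z,\xi)$. We may therefore take $(\theta,\xi)$ to be independent of $Z$ given $U$.

Let $0_t$ be the history at date $t$ with no treatment. By irreversibility and Assumption \ref{as:ind}, $v(0_t,1)$ does not depend on $(\xi_0,\dots,\xi_{t-1})$. Given $\mathcal I(0_t)$, the variables $\xi_t$ and $Z$ are independent, and the law of $Z$ does not depend on these past draws. The law of $\xi_t$ is symmetric in them. It is also stochastically nondecreasing in them, as in the proof of Observation \ref{obs:models}. By backward induction in \eqref{eq:bellman}, $v(0_t,0)$ and $W(0_t)$ have versions that are symmetric and nondecreasing in $(\xi_0,\dots,\xi_{t-1})$.

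Let $N_t=\one\{G>t\}$. It follows that $N_0$ is a function of $(U,Z)$ and
\begin{equation}\label{eq:surv}
N_t=N_{t-1}\,\psi_t(U,Z,\xi_0,\dots,\xi_{t-1}),
\end{equation}
where the indicator $\psi_t$ is symmetric and nondecreasing in the draws.

Put $\varepsilon_s=\xi_s-E[\xi_s\mid U,\theta]$. Given $(U,Z,\theta)$, these variables are i.i.d.\ with mean zero. Thus $E[\varepsilon_sN_t]=0$ for $s\geq t$. For $s<t$, condition also on the other draws. Since $N_t$ is nondecreasing in $\xi_s$, we get $E[\varepsilon_sN_t]\geq0$, with equality only if $N_t$ is a.s.\ unchanged when $\xi_s$ is redrawn. Now $X_t-X_{g-1}=\varepsilon_t-\varepsilon_{g-1}$ and $\one\{G=g\}=N_{g-1}-N_g$. Hence
\[
\mathrm{DiD}(g,t)-\mathrm{ATT}(g,t)=\frac{E[\varepsilon_{g-1}N_g]}{P(G=g)}+\frac{E[\varepsilon_{g-1}N_t]}{P(G>t)}\geq0 .
\]

Under (PT) all these differences vanish. Conversely, suppose that those with $t=g$ vanish. We show by induction that each $N_g$ is a.s.\ a function of $(U,Z)$. Assume this for $N_{g-1}$. If $P(G=g)=0$, then $N_g=N_{g-1}$ a.s. If $P(G>g)=0$, then $N_g=0$ a.s.

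In the remaining case $E[\varepsilon_{g-1}N_g]=0$, so redrawing $\xi_{g-1}$ leaves $N_g$ unchanged a.s. By \eqref{eq:surv} and the induction hypothesis, $N_g$ is a.s.\ a symmetric function of $\xi_0,\dots,\xi_{g-1}$. The same invariance therefore holds for each draw. Redrawing them one at a time shows that $N_g$ is degenerate given $(U,Z,\theta)$. The laws of the draws for different $\theta$ have the same null sets, and $N_g$ is a function of $(U,Z,\xi)$ alone. So its degenerate value does not depend on $\theta$.

Thus $D$ is a.s.\ a function of $(U,Z)$, and (PT) follows from Theorem \ref{thm:main}.
\end{proof}

\newpage
\begin{thebibliography}{99}
\small

\bibitem[Ashenfelter(1978)]{A78}
Ashenfelter, O. (1978): ``Estimating the Effect of Training Programs on Earnings,'' \emph{Review of Economics and Statistics}, 60, 47--57.

\bibitem[Ashenfelter and Card(1985)]{AC85}
Ashenfelter, O. and D. Card (1985): ``Using the Longitudinal Structure of Earnings to Estimate the Effect of Training Programs,'' \emph{Review of Economics and Statistics}, 67, 648--660.

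\bibitem[Bonhomme(2025)]{B25}
Bonhomme, S. (2025): ``Back to Feedback: Dynamics and Heterogeneity in Panel Data,'' arXiv:2512.17576.

\bibitem[Brockwell and Davis(1991)]{BD}
Brockwell, P. J. and R. A. Davis (1991): \emph{Time Series: Theory and Methods}, 2nd ed., Springer.

\bibitem[Callaway and Sant'Anna(2021)]{CS}
Callaway, B. and P. H. C. Sant'Anna (2021): ``Difference-in-Differences with Multiple Time Periods,'' \emph{Journal of Econometrics}, 225, 200--230.

\bibitem[Chab\'e-Ferret(2015)]{CF15}
Chab\'e-Ferret, S. (2015): ``Analysis of the Bias of Matching and Difference-in-Difference under Alternative Earnings and Selection Processes,'' \emph{Journal of Econometrics}, 185, 110--123.

\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2020)]{CD}
de Chaisemartin, C. and X. D'Haultf{\oe}uille (2020): ``Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects,'' \emph{American Economic Review}, 110, 2964--2996.

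\bibitem[Diaconis and Ylvisaker(1979)]{DY}
Diaconis, P. and D. Ylvisaker (1979): ``Conjugate Priors for Exponential Families,'' \emph{Annals of Statistics}, 7, 269--281.

\bibitem[Ghanem, Sant'Anna and W\"uthrich(2026)]{GSW}
Ghanem, D., P. H. C. Sant'Anna and K. W\"uthrich (2026): ``Selection and Parallel Trends,'' arXiv:2203.09001, version of July 2026.

\bibitem[Marx, Tamer and Tang(2024)]{MTT}
Marx, P., E. Tamer and X. Tang (2024): ``Parallel Trends and Dynamic Choices,'' \emph{Journal of Political Economy Microeconomics}, 2, 129--171; arXiv:2207.06564.

\bibitem[Marx, Tamer and Tang(2026)]{MTT26}
Marx, P., E. Tamer and X. Tang (2026): ``Heterogeneous Treatment Effects via Dynamic Panel Data Methods,'' arXiv:2410.19060, version of November 2026.

\bibitem[Milgrom(1981)]{Mil81}
Milgrom, P. R. (1981): ``Good News and Bad News: Representation Theorems and Applications,'' \emph{Bell Journal of Economics}, 12, 380--391.

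\bibitem[Myerson(1981)]{M81}
Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Nie et al.(2018)]{NTTZ}
Nie, X., X. Tian, J. Taylor and J. Zou (2018): ``Why Adaptively Collected Data Have Negative Bias and How to Correct for It,'' \emph{AISTATS}; arXiv:1708.01977.

\bibitem[Pavan, Segal and Toikka(2014)]{PST}
Pavan, A., I. Segal and J. Toikka (2014): ``Dynamic Mechanism Design: A Myersonian Approach,'' \emph{Econometrica}, 82, 601--653.

\bibitem[R\'enyi(1957)]{R57}
R\'enyi, A. (1957): ``Representations for Real Numbers and Their Ergodic Properties,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 8, 477--493.

\bibitem[Samuels(1991)]{S91}
Samuels, M. L. (1991): ``Statistical Reversion toward the Mean: More Universal than Regression toward the Mean,'' \emph{The American Statistician}, 45, 344--346.

\bibitem[Shin, Ramdas and Rinaldo(2020)]{SRR}
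Shin, J., A. Ramdas and A. Rinaldo (2020): ``On Conditional versus Marginal Bias in Multi-Armed Bandits,'' \emph{ICML}; arXiv:2002.08422.

\bibitem[Tang(2026)]{T26}
Tang, X. (2026): ``Heterogeneous Dynamics and Treatment Effects in Staggered Designs without Parallel Trends,'' arXiv:2612.49313.

\bibitem[Wang and Xu(2026)]{WX26}
Wang, Y. and Y. Xu (2026): ``Design-Robust Estimators for Causal Panel Analysis,'' arXiv:2612.19704.

\bibitem[Zhang(2026)]{Z26}
Zhang, W. (2026): ``Causal Inference under Dynamic Selection and Latent Heterogeneity,'' arXiv:2609.17170.

\end{thebibliography}

\end{document}
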